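# The price of convexity for one-call envelope functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC envelope turns the minimization of $f+g$, with $f$ smooth and both functions convex, into an equivalent smooth convex problem. It requires a proximal step on $f$ with negative stepsize. We determine how far this can be improved by envelopes that call $f$ once, with a fixed stepsize. For nonsmooth $g$, DC envelopes are the only ones on the whole space, without a preliminary change of variable, that are convex, exact and differentiable for every $L$-smooth convex $f$. If negative stepsizes are excluded, convexity costs exactly two derivatives. In dimension at least two, a $\beta$-Hölder bound on the third derivative of $f$ yields a convex, exact and uniformly $\alpha$-Hölder smooth envelope on a bounded set, for every $g$ with bounded domain, if and only if $\alpha\le\beta$. For $\alpha=1$ the matching construction is the forward-backward envelope with a point-dependent stepsize.

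## I. Introduction

We study convex composite problems

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{P}
$$

where $g$ is proper, convex and lsc, and $f$ is convex with $L$-Lipschitz gradient. Envelope functions replace (P) by an equivalent problem to which smooth solvers apply. The standard example is the forward-backward envelope (FBE) [2], [3],

$$
\varphi^{\rm FB}_\gamma(x)=f(x)-\tfrac\gamma2\|\nabla f(x)\|^2+g^\gamma(x-\gamma\nabla f(x)).
$$

For small stepsizes, the FBE and the Douglas–Rachford envelope (DRE) [4] are convex when $f$ is quadratic. Giselsson and Fält [5] unify these results and leave the nonquadratic case for future work. Zhang, Gao and Udell [6, §4.1] give smoothness and convexity constants for both envelopes, globally for quadratic $f$ and in localized form under additional assumptions.

For general $f$ the FBE is not convex. Themelis, Hermans and Patrinos [1] found a remedy in the DC envelope (DCE),

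$$
g^\gamma-(-f)^\gamma=\varphi_\gamma^{\rm FB}\circ\operatorname{prox}_{-\gamma f},
$$

which is convex and Lipschitz differentiable whenever $0<\gamma<1/L$; see also [7, Ex. 4.21]. Each evaluation, however, requires solving the nonlinear equation $u-\gamma\nabla f(u)=s$. We ask whether another envelope has the same properties, and what is lost if this equation is replaced by a gradient evaluation or an ordinary proximal step.

> **Algorithm 1.** Evaluation of a convex FBE for (P)
>
> Let $D^3f$ be $H$-Lipschitz, and let (P) have a solution of norm less than $\rho$. Given $x$ with $\|x\|<\rho$, compute
>
> $$\gamma=\frac1{2L+2H(8\rho^2+\|x\|^2)},\qquad y=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)),$$
>
> $$E(x)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\gamma}\|y-x\|^2+g(y).$$
>
> **Note:** $\nabla E(x)=(\gamma^{-1}I-\nabla^2f(x))(x-y)+2H\|x-y\|^2x$.

### A. Contributions

We consider envelopes that make one call to $f$ with a fixed stepsize and respect the addition of constants to $f$. They may use $g$ in any way. The class contains the FBE, the DRE and the DCE.

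*a) Uniqueness of the DCE.* Theorem 5 identifies all such envelopes on $\mathbb R^n$ that call $f$ at their own argument and are convex and exact for every $L$-smooth convex $f$. If $g$ is nonsmooth, the only differentiable ones are DCEs. No regularity of the defining formula is assumed. The question is in the spirit of Ryu's uniqueness theorem for Douglas–Rachford splitting [8], which concerns iterations built from resolvents and linear operations.

*b) A loss of two derivatives.* Let $n\ge2$, and let $g$ be the indicator of a triangle. With a nonnegative stepsize, uniform $\alpha$-Hölder smoothness of a convex exact envelope cannot follow from a $\beta$-Hölder bound on $D^3f$ with $\beta<\alpha$ (Theorem 6). On bounded domains, this remains true with extra variables and any continuous change of variable independent of $f$.

*c) A matching explicit envelope.* Theorem 11 attains $\alpha=\beta$ on any ball containing a solution. For $\alpha=1$ it gives Algorithm 1, whose gradient has Lipschitz constant $O(L+H\rho^2)$. This order is optimal for envelopes based on $f(x)$ and $\nabla f(x)$ (Corollary 12). No constant stepsize makes the FBE convex on the same class.

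### B. Paper organization

Section II fixes the notation. Section III defines one-call envelopes and proves uniqueness. Section IV contains the lower bound, Section V the matching construction, and Section VI closing remarks.

## II. Notation and known facts

For $L>0$, let $\mathcal F(L)$ be the set of convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. For $H>0$ and $\beta\in(0,1]$, let $\mathcal F_\beta(L,H)$ consist of the $C^3$ functions in $\mathcal F(L)$ satisfying, in the operator norm,

$$
\|D^3f(x)-D^3f(y)\|\le H\|x-y\|^\beta .
$$

For $\alpha\in(0,1]$, a differentiable function $E$ on an open convex set is *$(M,\alpha)$-smooth* if

$$
E(z')\le E(z)+\langle\nabla E(z),z'-z\rangle+\tfrac M{1+\alpha}\|z'-z\|^{1+\alpha}\qquad\text{for all }z,z'.
$$

This holds when $\nabla E$ is $\alpha$-Hölder with constant $M$. For convex $E$ and $\alpha=1$, it is equivalent to $M$-Lipschitz continuity of $\nabla E$.

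For $f\in\mathcal F(L)$ and $\tau>-1/L$, the map $\mathrm{id}+\tau\nabla f$ is continuous and strongly monotone, hence bijective. We write

$$
u=\operatorname{prox}_{\tau f}(s)\iff s=u+\tau\nabla f(u),\qquad f^\tau(s):=f(u)+\tfrac\tau2\|\nabla f(u)\|^2 .
$$

Thus $f^\tau$ is the Moreau envelope for $\tau>0$, while $f^0=f$ and $f^{-\gamma}=-(-f)^\gamma$.

**Fact 1** (Known envelopes). *In problem (P) the following hold.*

1. *For $\gamma>0$, the Moreau envelope $g^\gamma$ is convex and differentiable, with conjugate $g^*+\frac\gamma2\|\cdot\|^2$* [9].
2. *For $\gamma\in(0,1/L)$, the FBE has the same infimum and minimizers as $\varphi$* [3].
3. *For $\gamma\in(0,1/L)$, the DCE $f^{-\gamma}+g^\gamma=\varphi^{\rm FB}_\gamma\circ\operatorname{prox}_{-\gamma f}$ is convex and Lipschitz differentiable* [1, §III-A].

We also fix a smooth ramp $\psi$, the convolution of $\max\{0,\cdot\}$ with an even $C^\infty$ probability density that is positive exactly on $(-1,1)$. It is convex, vanishes exactly on $(-\infty,-1]$, and equals $t$ for $t\ge1$. Let $K$ be a common bound for $\psi''$ and for the $\beta$-Hölder constants of $\psi'''$, $\beta\in(0,1]$.

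## III. One-call envelopes

Fix $g$, and let $\mathcal C$ be either $\mathcal F(L)$ or $\mathcal F_\beta(L,H)$.

**Definition 2** (One-call envelope). A *one-call envelope* consists of a stepsize $\tau>-1/L$, a nonempty open convex set $D\subseteq\mathbb R^m$, a continuous map $\xi:D\to\mathbb R^n$, and arbitrary functions $V_w:D\to\mathbb R$ indexed by $w\in\mathbb R^n$. These may depend on $g$ and $\mathcal C$, but not on $f$. The envelope of $f\in\mathcal C$ is

$$
E_f(z):=f^\tau(\xi(z))+V_{\nabla f(u)}(z),\qquad u=\operatorname{prox}_{\tau f}(\xi(z)).\tag{1}
$$

It is *convex*, or *$(M,\alpha)$-smooth*, on $\mathcal C$ if every $E_f$ with $f\in\mathcal C$ has that property. It is *exact* on $\mathcal C$ if, for every $f\in\mathcal C$,

$$
\inf E_f=\inf\varphi\quad\text{and}\quad\operatorname{argmin}\varphi=\operatorname{prox}_{\tau f}\big(\xi(\operatorname{argmin}E_f)\big).
$$

Since $u=\xi(z)-\tau\nabla f(u)$, formula (1) covers every function of $z,u,f(u),\nabla f(u)$ such that $E_{f+c}=E_f+c$ for constants $c$. The familiar envelopes have $D=\mathbb R^n$ and $\xi=\mathrm{id}$:

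| Envelope | $\tau$ | $V_w(s)$ |
|---|---|---|
| DCE | $-\gamma$ | $g^\gamma(s)$ |
| FBE | $0$ | $g^\gamma(s-\gamma w)-\frac\gamma2\lVert w\rVert^2$ |
| DRE | $\gamma$ | $g^\gamma(s-2\gamma w)-\gamma\lVert w\rVert^2$ |

We write $E_w$ for the envelope of the linear function $\langle w,\cdot\rangle$, so that

$$
E_w(z)=\langle w,\xi(z)\rangle-\tfrac\tau2\|w\|^2+V_w(z).\tag{2}
$$

### A. Dependence on the gradient

Convexity limits how much $V_w$ can depend on $w$. To quantify this, we test the envelope on functions whose gradient changes from one constant to another across a slab of half-width $h$. The changes we use have size at most

$$
\sigma(h):=\begin{cases}\min\big\{\frac{Lh}K,\frac h{1+|\tau|}\big\}&\text{if }\mathcal C=\mathcal F(L),\\[4pt]
\min\big\{\frac{Lh}K,\frac h{1+|\tau|},\frac{Hh^{2+\beta}}K\big\}&\text{if }\mathcal C=\mathcal F_\beta(L,H).\end{cases}
$$

**Lemma 3** (Gluing). *Let the envelope be convex on $\mathcal C$. Let $h>0$ and $p,w,w'\in\mathbb R^n$ satisfy $0<\|w'-w\|\le\sigma(h)$, and put $\nu=(w'-w)/\|w'-w\|$. Then some convex function on $D$ equals*

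$$
\begin{cases}\langle w,\xi(z)-p\rangle+V_w(z)&\text{where }\langle\nu,\xi(z)-p\rangle\le-2h,\\
\langle w',\xi(z)-p\rangle+V_{w'}(z)&\text{where }\langle\nu,\xi(z)-p\rangle\ge2h.\end{cases}
$$

*Proof.* Put $d=w'-w$, $c=p-\frac\tau2(w+w')$ and

$$
f(x)=\langle w,x\rangle+\|d\|\,h\,\psi\big(\langle\nu,x-c\rangle/h\big).
$$

Its Hessian is bounded by $K\|d\|/h$, and $D^3f$ has $\beta$-Hölder constant at most $K\|d\|/h^{2+\beta}$. Hence $f\in\mathcal C$.

If $\langle\nu,s-p\rangle\le-2h$, then $u=s-\tau w$ satisfies $\langle\nu,u-c\rangle=\langle\nu,s-p\rangle+\frac\tau2\|d\|<-h$. So $f=\langle w,\cdot\rangle$ near $u$, which gives $u=\operatorname{prox}_{\tau f}(s)$ and

$$
f^\tau(s)=\langle w,s\rangle-\tfrac\tau2\|w\|^2.
$$

Likewise, if $\langle\nu,s-p\rangle\ge2h$, then $f=\langle w',\cdot\rangle-\langle d,c\rangle$ near $s-\tau w'$, and

$$
f^\tau(s)=\langle w',s\rangle-\langle d,p\rangle-\tfrac\tau2\|w\|^2 .
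$$

The required function is $E_f+\frac\tau2\|w\|^2-\langle w,p\rangle$. ∎

The next lemma chains $J$ such changes. As in a random walk, the displacement they cause grows only like $\sqrt J$.

**Lemma 4** (Transport). *Let the envelope be convex on $\mathcal C$. Let $z:[-\ell,\ell]\to D$ be affine, with $\xi(z(a))=x_0+ae$ and $\|e\|=1$, and put $v_y(a)=V_y(z(a))$. Suppose that, for some $h>0$ and integer $J\ge1$,*

$$
|\langle w'-w,e\rangle|\ge\tfrac12\|w'-w\|,\qquad\|w'-w\|\le J\sigma(h),
$$

*and that $|v_y|\le\mu$ on $[-\ell,\ell]$ for all $y\in[w,w']$. Then*

$$
|v_w(0)-v_{w'}(0)|\le4h\|w'-w\|+72\,\mu\,\frac{h\sqrt J}\ell .
$$

*Proof.* By symmetry it suffices to bound $v_w(0)-v_{w'}(0)$. We may assume $w\ne w'$, $\mu>0$ and, after reversing the segment if needed, $\langle w'-w,e\rangle>0$. Put $\delta=8h$ and $r=\delta\sqrt J$. If $r>\ell/4$, the claimed bound exceeds $2\mu$, so assume $r\le\ell/4$.

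Divide $[w,w']$ into $J$ equal parts, and let $y,y'$ be consecutive nodes. Apply Lemma 3 to $y,y'$ with $p=x_0+(a+\delta/2)e$. The parameters $a-\delta$ and $a$ fall in its first region, and $a+\delta$ in the second. Subtracting the affine function $\langle y,\xi(z(\cdot))-p\rangle$ and using convexity gives

$$
2v_y(a)\le v_y(a-\delta)+v_{y'}(a+\delta)+\tfrac\delta2\|y'-y\|\tag{3}
$$

whenever $|a|+\delta\le\ell$. Note that (3) does not use the bound $\mu$.

By (2) each $v_y$ is convex, hence Lipschitz on $[-\ell/2,\ell/2]$ with constant $G=4\mu/\ell$. Set $\lambda=G/r$ and

$$
\Gamma(y)=\max_{|a|\le\ell/2}\{v_y(a)-\lambda a^2\}.
$$

Then $v_y(0)\le\Gamma(y)\le v_y(0)+Gr/4$. A maximizer $a$ satisfies $\lambda a^2\le G|a|$, so $|a|\le r$ and $|a\pm\delta|\le\ell/2$. At this $a$, inequality (3) yields

$$
\Gamma(y)\le\Gamma(y')+2\lambda\delta^2+\tfrac\delta2\|y'-y\|.
$$

Summing over the nodes gives $v_w(0)-v_{w'}(0)\le\frac94Gr+\frac\delta2\|w'-w\|$, as claimed. ∎

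### B. Uniqueness of the DC envelope

**Theorem 5** (Uniqueness). *Consider a one-call envelope with $D=\mathbb R^n$ and $\xi=\mathrm{id}$ that is convex on $\mathcal F(L)$. Suppose that $\inf E_f=\inf\varphi$ for all linear $f$.*

1. *If $\tau=-\gamma<0$, then $E_f=g^\gamma-(-f)^\gamma$ for all $f\in\mathcal F(L)$.*
2. *If $\tau=0$, then $g$ is real valued and $E_f=f+g$ for all $f\in\mathcal F(L)$.*
3. *If $\tau>0$, then $g$ is real valued and differentiable.*

*In particular, unless $g$ is already differentiable on $\mathbb R^n$, the only differentiable such envelopes are the DCEs.*

*Proof.* We first show that $V_w$ does not depend on $w$. Fix $x_0,w_0$ and a unit vector $e$, and put $v_t(a)=V_{w_0+te}(x_0+ae)$. Each $v_t$ is finite and convex on $\mathbb R$.

*Bounded families are constant.* Suppose that $|v_t(a)|$ is bounded for $|a|\le1$ and $t$ in an interval containing $t_1\ne t_2$. Apply Lemma 4 around any $a\in(-1,1)$, with $J=\lceil|t_1-t_2|/\sigma(h)\rceil=O(1/h)$. Letting $h\to0$ gives $v_{t_1}(a)=v_{t_2}(a)$. By continuity, $v_{t_1}=v_{t_2}$ on $[-1,1]$.

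*An upper bound suffices.* For $t'\ne t$ choose $h$ with $\sigma(h)=|t'-t|$, and let $\delta=8h$. By (3),

$$
v_{t'}(a)\ge2v_t(a\mp\delta)-v_t(a\mp2\delta)-\tfrac\delta2|t'-t|,
$$

with the upper sign when $t'>t$. Hence $t\mapsto v_t(a)$ is lsc, and so is

$$
\Theta(t):=\max_{[-1,1]}v_t=\max\{v_t(-1),v_t(1)\}.
$$

Moreover $v_t(a)\ge2v_t(0)-\Theta(t)$ for $|a|\le1$, and $v_t(0)$ is bounded below on compact sets of $t$. By the previous step, $v_t|_{[-1,1]}$ is independent of $t$ on any interval where $\Theta$ is bounded above.

*The upper bound holds.* Let $P$ be the closed set of points in no neighborhood of which $\Theta$ is bounded above. On each component of $\mathbb R\setminus P$, the function $\Theta$ is constant. It is then bounded on the closure of that component, hence constant there too.

If $P\neq\emptyset$, Baire's theorem provides an open interval $I$ meeting $P$ and a number $k$ with $\Theta\le k$ on $I\cap P$. Every point of $I\setminus P$ lies in a component with an endpoint in $I\cap P$. Thus $\Theta\le k$ on all of $I$, a contradiction. So $P=\emptyset$, and $v_t(0)$ is independent of $t$.

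*Identification.* Since $x_0,w_0,e$ were arbitrary, $V_w=V_0$ for all $w$. The function $V_0=E_0$ is finite and convex. By (2), equality of the infima for $f=-\langle w,\cdot\rangle$ reads

$$
V_0^*(w)+\tfrac\tau2\|w\|^2=g^*(w).
$$

By Fact 1, this means $V_0=g^\gamma$ if $\tau=-\gamma<0$, $V_0=g$ if $\tau=0$, and $g=(V_0)^\tau$ if $\tau>0$. ∎

## IV. The lower bound

Theorem 5 suggests two ways of avoiding a negative stepsize: restricting to smoother $f$, and changing variables. We now allow both. Let $e_1,e_2$ be the first two coordinate vectors.

**Assumption I.** *We have $n\ge2$, $\alpha,\beta\in(0,1]$ and $L,H,R>0$, and:*

1. *$g$ is the indicator of the triangle $\Omega=\operatorname{conv}\{-Re_1,Re_1,Re_2\}$;*
2. *a one-call envelope with $\tau\ge0$ is convex, exact and $(M,\alpha)$-smooth on $\mathcal F_\beta(L,H)$;*
3. *either $D$ is bounded or $\xi=\mathrm{id}$.*

Put $Z=\operatorname{argmin}E_0$. This set is convex and bounded. By exactness, $\xi(Z)=\Omega$ and $V_0=0$ on $Z$. Its diameter $\Delta$ measures the scale of the variable $z$, and $\Delta=2R$ when $\xi=\mathrm{id}$.

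**Theorem 6** (Loss of two derivatives). *Under Assumption I, necessarily $\alpha\le\beta$. If $\alpha=\beta$, then*

$$
M\ge c_\alpha\,HR^2\,(R/\Delta)^{1+\alpha},
$$

*where $c_\alpha>0$ depends only on $\alpha$.*

The proof shows that, for a small linear $f$, the envelope nearly reproduces $f$ all the way to the edge of $\Omega$ where $f$ is minimal. It must then bend sharply to avoid falling below $\min\varphi$.

We will use a crude preliminary bound. For $\|w\|\le1$, exactness gives a minimizer $z_w$ of $E_w$ with $|E_w(z_w)|\le R$. These minimizers lie in a bounded set, since $z_w\in\Omega+\tau w$ when $\xi=\mathrm{id}$. As $\nabla E_w(z_w)=0$, smoothness and (2) provide a finite $B$ such that

$$
|V_w(z)|\le B\qquad\text{for all }z\in Z,\ \|w\|\le1.\tag{4}
$$

### A. Straightening the change of variable

**Lemma 7** (Affine section). *Under Assumption I, the following hold for all $z_0,z_1\in Z$.*

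1. *$\xi([z_0,z_1])=[\xi(z_0),\xi(z_1)]$.*
2. *$\xi$ is affine on the part of $[z_0,z_1]$ that is not mapped to $\xi(z_0)$ or $\xi(z_1)$.*
3. *There is an affine map $\zeta:\operatorname{span}\{e_1,e_2\}\to\mathbb R^m$ with $\zeta(\Omega)\subseteq Z$ and $\xi\circ\zeta=\mathrm{id}$ on $\Omega$.*

*Proof.*

♦ *Assertion 1.* Put $x_i=\xi(z_i)$, and suppose that $x=\xi(z)\notin[x_0,x_1]$ for some $z\in[z_0,z_1]$. Choose a unit vector $\nu$ and $h>0$ with $\langle\nu,x_i-x\rangle\le-2h$ for $i=0,1$. The function

$$
f=\sigma(h)\,h\,\psi(\langle\nu,\cdot-x\rangle/h)\in\mathcal F_\beta(L,H)
$$

is nonnegative, vanishes near $x_0$ and $x_1$, and is positive at $x$. Hence $E_f(z_i)=0=\min\varphi$, and by convexity $z$ minimizes $E_f$. By exactness, $u=\operatorname{prox}_{\tau f}(x)$ satisfies $f(u)=0$. Then $\nabla f(u)=0$, so $u=x$, a contradiction. The reverse inclusion follows from continuity.

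♦ *Assertion 2.* We may assume $x_0\ne x_1$. Put

$$
e=\frac{x_1-x_0}{\|x_1-x_0\|},\qquad z(t)=(1-t)z_0+tz_1,\qquad a(t)=\langle e,\xi(z(t))\rangle.
$$

By assertion 1, the continuous function $a$ is nondecreasing. It suffices to show that $a$ is convex on the interval $I=\{t:a(0)<a(t)<a(1)\}$, because exchanging $z_0$ and $z_1$ then gives concavity.

By (2), the function

$$
b_h(t)=a(t)+V_{\sigma(h)e}(z(t))/\sigma(h)
$$

is convex on $[0,1]$. By (4), $b_h(1)=O(h^{-2-\beta})$ as $h\to0$. Lemma 3 with $w=0$, $w'=\sigma(h)e$ and $p=ke$ shows that, for every $k\in\mathbb R$, some convex function on $[0,1]$ equals

$$
0\ \text{ where }a\le k-2h,\qquad b_h-k\ \text{ where }a\ge k+2h.\tag{5}
$$

We fix $t\in I$ and prove that $b_h(t)\to a(t)$.

For a lower estimate, take $k=a(t)-2h$. For small $h$, the convex function in (5) vanishes on a nondegenerate interval, so it is nonnegative. Thus $b_h(t)\ge a(t)-2h$.

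For an upper estimate, fix $A\in(a(t),a(1))$ and let $N=1+\lfloor(A-a(t))/(4h)\rfloor$. For small $h$ we can choose

$$
t_0<t_1=t<\dots<t_N<t_{N+1}=1,\qquad a(t_i)=a(t)+4h(i-1)\quad(0\le i\le N).
$$

Put $\delta_i=t_i-t_{i-1}$. For $1\le i\le N$, use (5) with $k=a(t_i)-2h\le A$ at the points $t_{i-1},t_i,t_{i+1}$. This gives

$$
b_h(t_i)-A\le\pi_i\,(b_h(t_{i+1})-A),\qquad\pi_i:=\frac{\delta_i}{\delta_i+\delta_{i+1}}\le\frac12\sqrt{\frac{\delta_i}{\delta_{i+1}}}.
$$

Consequently,

$$
b_h(t)-A\le2^{-N}\delta_{N+1}^{-1/2}\,|b_h(1)-A|.
$$

Since $a(t_N)\le A<a(1)$, the gap $\delta_{N+1}$ stays bounded away from zero. Since $N$ is of order $1/h$, the right-hand side tends to zero. Letting $A\downarrow a(t)$ proves $b_h(t)\to a(t)$, so $a$ is convex on $I$.

♦ *Assertion 3.* Let $S\subseteq Z$ be the convex hull of three points mapped to the vertices of $\Omega$. By assertion 1, $\xi(S)=\Omega$, the triangle $S$ is nondegenerate, and edges are mapped onto edges. For the same reason, the set $U=\{z\in S:\xi(z)\in\operatorname{ri}\Omega\}$ is convex.

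Any segment in $U$ extends to a chord of $S$ whose endpoints are mapped to the relative boundary of $\Omega$. By assertion 2, $\xi$ is affine on that segment, and hence on $U$. As $\xi(U)=\operatorname{ri}\Omega$, the restriction $\xi|_U$ extends to an affine bijection between the planes of $S$ and $\Omega$. Its inverse $\zeta$ has the required properties on $\operatorname{ri}\Omega$, and by continuity on $\Omega$. ∎

### B. Small linear costs

The constant $B$ in (4) depends on the envelope. We eliminate it by iterating Lemma 4 on nested intervals, a device from elliptic regularity theory [10].

**Lemma 8** (Flatness). *Let Assumption I hold. There is $\kappa_\beta>0$, depending only on $\beta$, such that for all sufficiently small $h>0$ and $\eta=\kappa_\beta HR^2h^\beta$,*

$$
|V_{\eta e_2}(\zeta(be_2))|\le10\,\eta h\qquad\text{for all }b\in[0,R/2].
$$

*Proof.* Put $\Lambda=4^{1/\beta}$, $\theta=\Lambda^{-5}/288$ and $\kappa_\beta=\theta^2/(16K)$. With $n_\pm=(e_2\pm e_1)/\sqrt2$, consider the square

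$$
\mathcal W=\{y_+n_++y_-n_-:|y_\pm|\le\eta\}.
$$

It contains $\eta e_2$. Each of its points is joined to $0$ within $\mathcal W$ by two segments of length at most $\eta$, parallel to $n_+$ and $n_-$.

Fix $b\in[0,R/2]$. Let $\ell_k=2^{-k}R/4$, $\rho_k=\sum_{i=0}^{k-1}\ell_i<R/2$, and

$$
\mu_k=\sup\{|V_w(\zeta(ae_1+be_2))|:w\in\mathcal W,\ |a|\le\rho_k\}.
$$

The points $ae_1+be_2$ involved belong to $\Omega$, so $\mu_k\le B$ for small $h$. Set $h_k=\Lambda^kh$ and $J_k=\lceil\eta/\sigma(h_k)\rceil$. Since $V_0=0$ on $Z$, two applications of Lemma 4 with $e=e_1$ and $\ell=\ell_k$ give

$$
\mu_k\le8\eta h_k+144\,\frac{h_k\sqrt{J_k}}{\ell_k}\,\mu_{k+1}.\tag{6}
$$

For $h<1$, let $N$ be the least integer with $\Lambda^N\ge h^{-1/2}$. For $k<N$ we have $h_k\le h^{1/2}$ and $\ell_k\ge\ell_0h^{1/4}$. So, when $h$ is small, $h_k\le\theta\ell_k$ and $\sigma(h_k)=Hh_k^{2+\beta}/K$ for all $k<N$. It follows that

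$$
h_k^2J_k\le\frac{K\eta}{Hh_k^\beta}+h_k^2=\theta^2\ell_k^2+h_k^2\le2\theta^2\ell_k^2 .
$$

Hence (6) implies $\mu_k\le8\eta h\Lambda^k+\Lambda^{-5}\mu_{k+1}$, and iterating yields

$$
\mu_0\le8\eta h\sum_{k\ge0}\Lambda^{-4k}+\Lambda^{-5N}B\le9\eta h+Bh^{5/2}.
$$

The last term is $o(\eta h)$, uniformly in $b$, because $\eta h$ is a constant multiple of $h^{1+\beta}$. ∎

*Proof of Theorem 6.* Take $h$ and $\eta$ as in Lemma 8, and let $\chi(b)=E_{\eta e_2}(\zeta(be_2))$. Since $D$ is open, $\chi$ is defined on a neighborhood of $0$ independent of $h$. Exactness gives $\chi\ge0$. By (2) and Lemma 8,

$$
\big|\chi(b)-\eta b+\tfrac\tau2\eta^2\big|\le10\eta h\qquad(0\le b\le R/2).
$$

With $t=40h$, and using $\tau\ge0$, we obtain

$$
\chi(t)+\chi(-t)-2\chi(0)\ge\eta t+\tfrac\tau2\eta^2-30\eta h\ge10\eta h .
$$

Both $\zeta(0)$ and $\zeta(Re_2)$ lie in $Z$, so $\|\zeta(\pm te_2)-\zeta(0)\|\le t\Delta/R$. Smoothness therefore bounds the left-hand side by $2M(40h\Delta/R)^{1+\alpha}$. Altogether,

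$$
\kappa_\beta HR^2\,h^{\beta-\alpha}\le320\,M\,(\Delta/R)^{1+\alpha}
$$

for all small $h$. Both claims follow, with $c_\alpha=\kappa_\alpha/320$. ∎

**Remark 9** (Higher derivatives do not help). The proof uses formula (1) only where $f$ is affine near $u$. Theorem 6 thus remains valid if the second term of (1) may depend on the whole germ of $\nabla f$ at $u$, and in particular on all derivatives of $f$ there. All test functions are $C^\infty$.

## V. A convex forward-backward envelope

We now show that Theorem 6 is sharp. Decreasing a constant stepsize in the FBE is not enough.

**Example 10.** Let $g$ be the indicator of $\{x\in\mathbb R^2:x_2=0\}$. Let $f(x)=\phi(x_1+x_2)$, where $\phi(s)=s^4$ near $0$ and $\phi''$ is nonnegative, smooth and compactly supported. Then $f\in\mathcal F_1(L,H)$ for some $L,H$. Near the origin, with $s=x_1+x_2$,

$$
\varphi_\gamma^{\rm FB}(x)=s^4-4x_2s^3-8\gamma s^6+\tfrac1{2\gamma}x_2^2 .
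$$

Its second derivative in $x_1$ at $(0,t)$ equals $-12t^2-240\gamma t^4$. For every $\gamma>0$, the FBE is therefore nonconvex in every neighborhood of the solution.

The negative curvature here is of the order of the squared forward-backward residual. It can be compensated by a strongly convex weight on that residual. For $\rho>0$ and $q=1+\alpha$, define

$$
\omega(x)=H\big(8\rho^2/\alpha+\|x\|^2\big),
$$

$$
Q(x,y)=f(x)+\langle\nabla f(x),y-x\rangle+L\|y-x\|^2+\omega(x)\|y-x\|^q,
$$

$$
E(x)=\min_y\{Q(x,y)+g(y)\},\qquad x\in D:=\{x:\|x\|<\rho\}.\tag{7}
$$

The minimum is attained at a unique point $T(x)$. This is a one-call envelope with $\tau=0$ and $\xi=\mathrm{id}$, and for $\alpha=1$ it is computed by Algorithm 1. Power regularizers with constant weight appear in the high-order FBE of Kabgani and Ahookhosh [11]. Here convexity comes from the variable weight.

**Theorem 11** (Explicit convex envelope). *Let $\alpha\in(0,1]$, $f\in\mathcal F_\alpha(L,H)$, and let $g$ be proper, convex and lsc. Then:*

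1. *$E$ is convex on $D$.*

*If (P) has a solution in $D$, then also:*

2. *$\min_DE=\min\varphi$ and $\operatorname{argmin}_DE=D\cap\operatorname{argmin}\varphi$;*
3. *$E$ is $(M,\alpha)$-smooth with $M=c\,(L\rho^{1-\alpha}+H\rho^2/\alpha)$ for an absolute constant $c$, and $\nabla E(x)=\nabla_xQ(x,T(x))$.*

*Proof.* Expanding $\nabla^2f(x+v)\succeq0$ around $x$ gives

$$
D^2f(x)[d,d]+D^3f(x)[v,d,d]\ge-\tfrac Hq\|v\|^q\|d\|^2\qquad\text{for all }x,v,d.\tag{8}
$$

For $\alpha=1$, this is the observation behind Nesterov's convex regularized Taylor models [12].

♦ *Assertion 1.* It suffices to show that $Q$ is jointly convex on $D\times\mathbb R^n$. Use the variables $x$ and $r=y-x$, and consider a line with direction $(d,e)$. If $r$ vanishes identically on the line, then $Q=f(x)$ is convex there. Otherwise $r$ vanishes at most once. As $Q$ is $C^1$, we need only check its second derivative where $r\ne0$.

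The second derivative of $f(x)+\langle\nabla f(x),r\rangle+L\|r\|^2$ can be written as

$$
\tfrac12D^2f[d+2e,d+2e]+2\big(L\|e\|^2-D^2f[e,e]\big)+\tfrac12\big(D^2f[d,d]+D^3f[2r,d,d]\big).
$$

The first two terms are nonnegative. By (8) and $2^\alpha\le q$, the third is at least $-H\|r\|^q\|d\|^2$.

The Hessian of $\|r\|^q$ is at least $q\alpha\|r\|^{q-2}I$. With $X=\|r\|\|d\|$ and $Y=\rho\|e\|$, the second derivative of $\omega(x)\|r\|^q$ is thus at least

$$
H\|r\|^{q-2}\big(2X^2-4qXY+8qY^2\big)\ge H\|r\|^{q-2}\big(X^2+(X-2qY)^2\big)\ge H\|r\|^q\|d\|^2,
$$

where we used $q\le2$. The sum of the two second derivatives is nonnegative.

♦ *Assertion 2.* With $r=T(x)-x$, the descent lemma and the choice $y=x$ in (7) give

$$
\varphi(T(x))+\tfrac L2\|r\|^2+\omega(x)\|r\|^q\le E(x)\le\varphi(x).\tag{9}
$$

So $E\ge\min\varphi$, with equality at every solution in $D$. Conversely, equality forces $x=T(x)\in\operatorname{argmin}\varphi$.

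♦ *Assertion 3.* Let $x_\star\in D$ be a solution. Taking $y=x_\star$ in (7) and using convexity of $f$ gives

$$
E(x)\le\min\varphi+L\|x-x_\star\|^2+\omega(x)\|x-x_\star\|^q .
$$

Comparison with (9) yields $\|T(x)-x\|\le\sqrt2\|x-x_\star\|<3\rho$. Fix $y=T(x)$. For every $x'\in D$, the vector $r'=y-x'$ then satisfies $\|r'\|<5\rho$.

By (8) with $v=-r'$, the Hessian in $x'$ of the first three terms of $Q(x',y)$ obeys

$$
D^3f(x')[r']-\nabla^2f(x')+2LI\preceq(2L+25H\rho^q)I .
$$

Since $D$ has diameter $2\rho$, the sum of these terms is $(4L\rho^{1-\alpha}+50H\rho^2,\alpha)$-smooth.

The last term of $Q(x',y)$ has gradient

$$
2H\|r'\|^qx'-q\,\omega(x')\|r'\|^{\alpha-1}r'.
$$

Its first summand is $70H\rho^q$-Lipschitz on $D$. In the second, $\omega$ is $2H\rho$-Lipschitz and bounded by $9H\rho^2/\alpha$, while $\|r'\|^{\alpha-1}r'$ is $\alpha$-Hölder with constant $2$ and bounded by $5\rho^\alpha$. This gradient is therefore $\alpha$-Hölder on $D$ with constant at most an absolute multiple of $H\rho^2/\alpha$.

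Combining the two estimates, for all $x'\in D$,

$$
E(x')\le Q(x',y)+g(y)\le E(x)+\langle\nabla_xQ(x,y),x'-x\rangle+\tfrac Mq\|x'-x\|^q .
$$

The convex function $E$ thus has $\nabla_xQ(x,y)$ as its only subgradient at $x$, which proves the claim. ∎

**Corollary 12** (Sharp threshold and constant). *Let $n\ge2$, $\alpha,\beta\in(0,1]$ and $L,H,R>0$. Consider all proper convex lsc $g$ with domain in $\{x:\|x\|\le R\}$.*

1. *Every such $g$ admits a one-call envelope with $\tau\ge0$ and bounded $D$ that is convex, exact and $(M,\alpha)$-smooth on $\mathcal F_\beta(L,H)$ for some $M$, if and only if $\alpha\le\beta$.*
2. *For $\alpha=\beta$, $\tau=0$ and $\xi=\mathrm{id}$, the best $M$ attainable for all such $g$ is $LR^{1-\alpha}+HR^2$, up to factors depending only on $\alpha$.*

*Proof.* For existence and the upper bound, apply Theorem 11 with exponent $\beta$ and $\rho=2R$. On a bounded set, smoothness with exponent $\beta$ implies smoothness with any smaller exponent. Necessity and the term $HR^2$ follow from Theorem 6.

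For the term $LR^{1-\alpha}$, let $g$ be the indicator of $\Omega$ and $x=Re_2$. The functions

$$
f=\tfrac L4\|\cdot\|^2\qquad\text{and}\qquad\tilde f=\tfrac L2\|\cdot-x/2\|^2+\tfrac18LR^2
$$

belong to the class and have the same value and gradient at $x$. Hence $E_f(x)=E_{\tilde f}(x)\ge LR^2/8$. Since $E_f$ attains its minimum $0$ at the origin, smoothness gives $M\ge LR^{1-\alpha}/8$. ∎

## VI. Conclusions

The convexity result of [1] characterizes the DCE within the setting of Theorem 5. Its negative proximal step can be replaced by a gradient evaluation on bounded problems, and the exact cost is two more derivatives of $f$ and a term of order $HR^2$ in the smoothness constant. As with the classical FBE, the gradient of the resulting envelope requires a Hessian-vector product. The lower bound concerns one call to $f$ with a fixed stepsize, and makes no claim about envelopes that call $f$ at several points.

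## References

[1] A. Themelis, B. Hermans, and P. Patrinos. A new envelope function for nonsmooth DC optimization. *IEEE CDC*, 2020. arXiv:2004.00083.

[2] P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE CDC*, 2013.

[3] L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.*, 67, 2017.

[4] P. Patrinos, L. Stella, and A. Bemporad. Douglas–Rachford splitting: complexity estimates and accelerated variants. *IEEE CDC*, 2014.

[5] P. Giselsson and M. Fält. Envelope functions: unifications and further properties. *J. Optim. Theory Appl.*, 178, 2018. arXiv:1606.01327.

[6] W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

[7] Z. Wang and A. Themelis. Bregman level proximal subdifferentials and new characterizations of Bregman proximal operators. arXiv:2506.07333, 2025.

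[8] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 182, 2020.

[9] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[10] M. Giaquinta and E. Giusti. On the regularity of the minima of variational integrals. *Acta Math.*, 148, 1982.

[11] A. Kabgani and M. Ahookhosh. On fundamental properties of high-order forward-backward envelope. Preprint, 2025.

[12] Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, 186, 2021.
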